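\documentclass{amsart}
\usepackage{amssymb}

\newcommand{\R}{\mathbb R}
\newcommand{\Cp}{\mathbb C_+}
\newcommand{\Ch}{\widehat{\mathbb C}}
\newcommand{\KK}{\mathbb K}
\newcommand{\calP}{\mathcal P}
\newcommand{\calH}{\mathcal H}
\newcommand{\calD}{\mathcal D}
\newcommand{\xx}{\mathbf x}
\newcommand{\yy}{\mathbf y}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\dist}{dist}

\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{Lemma}{Lemma}
\newtheorem{Claim}{Claim}
\theoremstyle{definition}
\newtheorem{Definition}{Definition}
\newtheorem{Remark}{Remark}

\title[Segregation in a partially decoupled log-gas]{Complete segregation in a partially decoupled Gaussian log-gas}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{log-gas, non-convex energy, vector equilibrium problem, phase separation, condenser}
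\subjclass[2020]{Primary: 60B20. Secondary: 31A15, 60F10, 82B26}

\begin{document}

\begin{abstract}
Two families of $n$ particles on the line lie in a common quadratic potential. They repel logarithmically, with strength $\alpha$ within a family and $\beta$ between the families. For $\alpha=\beta$ this is the Gaussian $\beta$-ensemble, and for $\alpha=0$ it is Bryc's decoupled model. For all $0<\alpha<\beta$ we prove that the non-convex limiting energy has exactly two local minimizers in the weak topology. In each of them the families occupy two disjoint mirror intervals, with an explicit density. With probability exponentially close to one, every particle of one family lies to the right of every particle of the other. As $\beta/\alpha\downarrow1$, the limiting gap between the families is asymptotic to $(16/e)\exp\bigl(-\pi^2/\sqrt{8(\beta/\alpha-1)}\bigr)$.
\end{abstract}

\maketitle

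\section{Introduction}

\subsection{}
The empirical measure of a Gaussian $\beta$-ensemble obeys a large deviation principle in the scale $n^2$. Its rate function is strictly convex and vanishes at the semicircle law, see Ben Arous \& Guionnet \cite{BG}. Bryc \cite{Bryc} decoupled this ensemble by replacing the Vandermonde factor with $\prod_{i,j}|x_i-y_j|^\beta$. He found a bilinear, non-convex rate function. For the Gaussian weight it has two zeros, and at each of them both families collapse to points.

Between these two models lies the gas in which the repulsion within a family is weakened, to an exponent $\alpha<\beta$, but not removed. Its limit is governed by a vector equilibrium problem with the indefinite interaction matrix $\left(\begin{smallmatrix}\alpha&\beta\\ \beta&\alpha\end{smallmatrix}\right)$. The standard theory of such problems requires a positive definite or semidefinite matrix \cite{BKMW,HK}. The asymptotic analysis of Borot, Guionnet \& Kozlowski \cite{BGK} takes uniqueness of the minimizer and local strict convexity as hypotheses. Without convexity the Euler--Lagrange conditions do not identify the minimizers, and one has to compare all the ways in which the families could mix or interlace.

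The same difficulty is known in the plane, where the model is the plasma of Halperin's two-component quantum Hall states. De Gail, Regnault \& Goerbig \cite{GRG} argue on physical grounds that this plasma separates into phases when the cross exponent is the larger one. Evers, Fetecau \& Kolokolnikov \cite{EFK} study the planar energy as a model of aggregation. They identify global minimizers in a convex range of parameters, and examine the other ranges by local stability analysis and numerically.

\subsection{}
We solve the problem on the line, for the Gaussian weight and families of equal size, in the whole range $0<\alpha<\beta$. Any amount of decoupling cuts the semicircle into exactly two pieces, one for each family. No symmetry and no form of the support is assumed, and the energy has no other local minimizers.

The closest earlier work is that of Eynard \& Kristjansen \cite{EK}. If one postulates that the families occupy two mirror intervals, the Euler--Lagrange equation becomes the one-cut saddle point equation of the $O(\mathsf n)$ matrix model with $\mathsf n=-2\beta/\alpha<-2$. They solved that equation in theta functions and investigated the range $|\mathsf n|>2$. Thus the elliptic form of such a critical point is due to them, and the functions $A,B$ below are analogues of their linear combinations of resolvents. What we add is the proof that nothing else can occur. Its main tool is an inequality between the modulus of a condenser and the angle between the spaces of neutral charges on its plates, see Theorem \ref{T3}.

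\subsection{}
Fix $0<\alpha<\beta$. Let $\Pr=\Pr_n$ be the probability measure on $\R^{2n}$ with density $f/Z_n$, where
\[
f(\xx,\yy)=\prod_{i,j=1}^n|x_i-y_j|^\beta\prod_{i<j}|x_i-x_j|^\alpha|y_i-y_j|^\alpha
\prod_{i=1}^n e^{-n(\alpha+\beta)(x_i^2+y_i^2)/4}.
\]
Any other positive constant in the Gaussian weight is obtained by scaling. Put
\[
k(x,y)=\frac{x^2+y^2}4-\log|x-y|,\qquad K(\nu_1,\nu_2)=\iint k(x,y)\,\nu_1(dx)\nu_2(dy).
\]
The energy of a pair $(\nu_1,\nu_2)\in\calP(\R)^2$ of probability measures is
\[
\KK(\nu_1,\nu_2)=\beta K(\nu_1,\nu_2)+\frac\alpha2K(\nu_1,\nu_1)+\frac\alpha2K(\nu_2,\nu_2).
\]
Up to an additive constant, the first term is the rate function of \cite{Bryc}. The kernel $k$ is lower semicontinuous and
\begin{equation}\label{coercive}
k(x,y)\ge (x^2+y^2)/8-C.
\end{equation}
Hence $\KK$ has weakly compact level sets and attains its minimum $K_0$. A \emph{local minimizer} is a pair of finite energy which minimizes $\KK$ in some weak neighborhood.

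Define $\ell>0$ by
\[
\cosh2\ell=\beta/\alpha,
\]
and for $0<a<b<2$ let
\[
w(x)=\frac{2\sqrt{(4-a^2)(4-b^2)}}{(4-x^2)\sqrt{|(x^2-a^2)(x^2-b^2)|}}.
\]

\begin{Theorem}\label{T1}
Let $0<\alpha<\beta$.
\begin{itemize}
\item[(i)] There is exactly one pair $0<a<b<2$ such that
\begin{equation}\label{ab}
\int_0^aw(x)\,dx=\ell,\qquad \int_a^bw(x)\,dx=\pi .
\end{equation}
For this pair,
\begin{equation}\label{rho}
\rho(x)=\frac{\cosh\ell}{\pi}\sqrt{4-x^2}\,\sin\Bigl(\int_a^xw(s)\,ds\Bigr),\qquad a\le x\le b,
\end{equation}
is the density of a probability measure $\nu_+$ with support $[a,b]$. Let $\nu_-$ be its image under $x\mapsto-x$.
\item[(ii)] The only local minimizers of $\KK$ are $(\nu_+,\nu_-)$ and $(\nu_-,\nu_+)$. Both are global minimizers.
\item[(iii)] The function
\[
\Phi(x)=\frac{\alpha+\beta}4x^2-\int\log|x-s|\,(\alpha\nu_++\beta\nu_-)(ds)
\]
attains its minimum over $\R$ exactly on $[a,b]$.
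\end{itemize}
\end{Theorem}

Segregation also holds particle by particle. Write $\hat\nu_1=\frac1n\sum\delta_{x_i}$ and $\hat\nu_2=\frac1n\sum\delta_{y_i}$, and let $\dist$ be the bounded Lipschitz distance. Let $\mathcal A_n(\eps)$ be the event that $\dist(\hat\nu_1,\nu_+)<\eps$, $\dist(\hat\nu_2,\nu_-)<\eps$, and
\[
x_i\in(a-\eps,b+\eps),\qquad y_i\in(-b-\eps,-a+\eps)\qquad\text{for all }i\le n.
\]
Let $\mathcal A'_n(\eps)$ be the same event with $\xx$ and $\yy$ interchanged.

\begin{Theorem}\label{T2}
Let $0<\alpha<\beta$. Then $n^{-2}\log Z_n\to-\KK(\nu_+,\nu_-)$. For every $0<\eps<a$ there is $c>0$ such that for all large $n$ the disjoint events $\mathcal A_n(\eps)$ and $\mathcal A'_n(\eps)$ satisfy
\[
\Pr(\mathcal A_n(\eps))=\Pr(\mathcal A'_n(\eps))\ge\tfrac12-e^{-cn}.
\]
\end{Theorem}

\begin{Remark}
The condition $\alpha<\beta$ is sharp. Let $\sigma$ be the semicircle law on $[-2,2]$. Formula \eqref{split} below shows that for $\alpha>\beta$ the only minimizer is $(\sigma,\sigma)$. For $\alpha=\beta$, every pair with $\nu_1+\nu_2=2\sigma$ is a minimizer.
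\end{Remark}

\begin{Remark}
The proof uses the quadratic potential in Lemma \ref{factor}, and the equality of the two masses in the degree bound of Lemma \ref{SC}. We make no claim about other potentials or unequal families.
\end{Remark}

\section{Applications}

\subsection{}
We first describe the two ends of the range of parameters. At the random matrix end, the gap vanishes faster than any power of $\beta/\alpha-1$.

\begin{Proposition}\label{gap}
\begin{itemize}
\item[(i)] As $\beta/\alpha\downarrow1$, the measure $\nu_+$ converges to $2\sigma|_{[0,2]}$, $b\to2$, and
\[
a\sim\frac8e\exp\Bigl(-\frac{\pi^2}{\sqrt{8(\beta/\alpha-1)}}\Bigr).
\]
\item[(ii)] As $\alpha/\beta\downarrow0$, the measure $\nu_+$ converges weakly to $\delta_1$.
\end{itemize}
\end{Proposition}

\begin{proof}
(i) By \eqref{rho}, $\nu_+\le2\cosh\ell\cdot\sigma|_{[a,b]}$. Since $\ell\to0$, this gives the convergence of $\nu_+$, and also $a\to0$, $b\to2$.

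Write $\gamma=2\sqrt{(4-a^2)(4-b^2)}$ and $q(x)=|(x^2-a^2)(x^2-b^2)|^{1/2}$. The first equation in \eqref{ab} gives
\[
\ell=\frac{\pi\gamma}{8b}\bigl(1+O(a^2)\bigr).
\]
In the second equation we use
\[
\frac2{4-x^2}=\frac x{4-x^2}+\frac12-\frac{x}{2(2+x)},\qquad
\int_a^b\frac{x\,dx}{(4-x^2)q(x)}=\frac\pi\gamma,
\]
and obtain
\[
\frac{2\pi}\gamma=\int_a^b\frac{dx}{q(x)}-\int_a^b\frac{x\,dx}{(2+x)q(x)}.
\]
The first integral is a complete elliptic integral and equals $b^{-1}(\log(4b/a)+o(1))$. The substitution $x^2=a^2\cos^2\varphi+b^2\sin^2\varphi$ shows that the second tends to $\int_0^{\pi/2}(2+2\sin\varphi)^{-1}d\varphi=\frac12$. Since $a^2\log a\to0$, we get
\[
\frac{\pi^2}{4\ell}=\log\frac8a-1+o(1).
\]
It remains to note that $1/\ell=1/\sinh\ell+o(1)$ and $2\sinh^2\ell=\beta/\alpha-1$.

(ii) The kernel $k$ is bounded below. So for each fixed pair of finite energy, minimality gives $K(\nu_+,\nu_-)\le K(\nu_1,\nu_2)+O(\alpha/\beta)$. Hence $K(\nu_+,\nu_-)\to\min k$. The function $k$ has compact level sets, and its only minimum point with $x\ge0\ge y$ is $(1,-1)$.
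\end{proof}

\subsection{}
Next we deduce Theorem \ref{T2} from Theorem \ref{T1}. The estimates in the scale $n^2$ are the usual ones, compare \cite{BG,Bryc,Joh}.

\begin{proof}[Proof of Theorem \ref{T2}]
We have
\[
-\log f=\beta\sum_{i,j}k(x_i,y_j)+\frac\alpha2\sum_{i\ne j}\bigl(k(x_i,x_j)+k(y_i,y_j)\bigr)+\frac\alpha4\sum_i(x_i^2+y_i^2).
\]
Since $\rho$ is bounded, Jensen's inequality with respect to $\nu_+^{\otimes n}\otimes\nu_-^{\otimes n}$ gives $\log Z_n\ge-n^2K_0-O(n)$. Let $\KK_M$ be the energy with the bounded continuous kernel $k\wedge M$. Then
\begin{equation}\label{upper}
f\le\exp\Bigl(-n^2\KK_M(\hat\nu_1,\hat\nu_2)+\alpha nM-\frac\alpha4\sum_i(x_i^2+y_i^2)\Bigr).
\end{equation}
For closed $\mathcal F\subset\calP(\R)^2$ we have $\inf_{\mathcal F}\KK_M\uparrow\inf_{\mathcal F}\KK$ as $M\to\infty$. Indeed, if the left side stays bounded, then a sequence of almost minimizers is tight by \eqref{coercive}, and we may pass to a limit point.

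Integrating \eqref{upper}, we get $n^{-2}\log Z_n\to-K_0$. By Theorem \ref{T1}(ii) we also get that, for each $\delta>0$, the pair $(\hat\nu_1,\hat\nu_2)$ is within $\delta$ of one of the two minimizers outside an event of probability at most $e^{-c_\delta n^2}$, for large $n$. By \eqref{coercive} there is $C_1$ such that both second moments are at most $C_1$ outside an event of probability at most $e^{-n^2}$.

Given the other particles, $x_1$ has density proportional to $e^{-n\Phi_n}$, where
\[
\Phi_n(x)=\frac{\alpha+\beta}4x^2-\frac\alpha n\sum_{i\ge2}\log|x-x_i|-\frac\beta n\sum_j\log|x-y_j|.
\]
Let $I=(a-\eps,b+\eps)$. By Theorem \ref{T1}(iii) there is $\gamma>0$ such that $\Phi\ge\min\Phi+3\gamma$ off $I$. Consider the event that the empirical measures of $x_2,\dots,x_n$ and of $\yy$ are within $2\delta$ of $\nu_+$ and $\nu_-$, and have second moments at most $2C_1$. If $\delta$ is small and $n$ is large, then on this event
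\begin{gather*}
\Phi_n(x)\ge\tfrac{\alpha+\beta}8x^2-C\ \text{ on }\R,\qquad
\Phi_n\ge\min\Phi+2\gamma\ \text{ off }I,\\
\int\Phi_n\,d\nu_+\le\min\Phi+\gamma .
\end{gather*}
The first bound comes from the second moments. The second follows from the first and from the joint lower semicontinuity of $(x,\nu)\mapsto-\int\log|x-s|\,\nu(ds)$ on measures with uniformly bounded second moments. The third follows from Fubini's theorem, because the potential of $\nu_+$ is continuous and has logarithmic growth.

By Jensen's inequality, $\int e^{-n\Phi_n}dx\ge C^{-1}e^{-n(\min\Phi+\gamma)}$. The integral over $\R\setminus I$ is at most $Ce^{-n(\min\Phi+2\gamma)}$. So on our event the conditional probability that $x_1\notin I$ is $O(e^{-\gamma n})$. By symmetry, the corresponding bound holds for each of the $2n$ particles and for both minimizers. Thus $\mathcal A_n(\eps)\cup\mathcal A_n'(\eps)$ has probability $1-O(ne^{-\gamma n})$. The two events are equally likely, since $f(\xx,\yy)=f(\yy,\xx)$.
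\end{proof}

\section{Auxiliary results and proof of Theorem \ref{T1}}

The proof has three steps. First-order conditions show that the families alternate on finitely many intervals, and encode a local minimizer by a Schwarz--Christoffel map. The second-order condition, together with Theorem \ref{T3}, leaves two main intervals and at most one extra interval at each end. A subordination argument then removes the extra intervals.

We write $\Cp$ for the upper half-plane, $\Ch$ for the Riemann sphere, and $z=x+iy$. Boundary values on $\R$ are taken from above. For a signed measure $\eta$ let $m_j(\eta)=\int s^j\eta(ds)$ and
\[
U^\eta(z)=-\int\log|z-s|\,\eta(ds),\quad G_\eta(z)=\int\frac{\eta(ds)}{z-s},\quad E(\eta,\eta')=\int U^\eta d\eta',
\]
with $E(\eta)=E(\eta,\eta)$. Recall that $E$ is positive definite on neutral charges, that is, on those of total mass zero. For a real harmonic function $F$ put $F'=F_x-iF_y$, so that $(U^\eta)'=-G_\eta$.

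The root $\sqrt{z^2-4}$ is the one asymptotic to $z$. The semicircle law has density $\sigma(x)=\frac1{2\pi}\sqrt{4-x^2}$. It satisfies $z-2G_\sigma=\sqrt{z^2-4}$, and $U^\sigma+x^2/4$ is constant on $[-2,2]$.

\subsection{An inequality for condensers}
Let $J\subset\R$ be a compact interval, and let $T\subset\R\setminus J$ be a non-empty finite union of compact intervals. All intervals have positive length. There is a unique continuous function $\psi$ on $\Ch$, harmonic off $J\cup T$, such that
\begin{equation}\label{psi}
\psi=0\text{ on }J,\qquad \psi\text{ equals a constant $H>0$ on }T,\qquad \int_J\psi_y\,dx=\pi .
\end{equation}

\begin{Theorem}\label{T3}
Suppose that $|E(\eta,\eta')|\le\theta\sqrt{E(\eta)E(\eta')}$ for all neutral charges with densities $\eta\in L^2(J)$ and $\eta'\in L^2(T)$. Then $\theta\cosh H\ge1$.
\end{Theorem}

The idea is that reflecting walls can only slow down the decay of a monotone profile. It was suggested by the censoring inequality of Peres \& Winkler \cite{PW} and by Baernstein's star function \cite{Baer}.

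\begin{proof}
Let $\calH$ be the Hilbert space of functions on $\Cp$ with square integrable gradient, modulo constants, with $\langle F,G\rangle=\frac1\pi\int_{\Cp}\nabla F\cdot\nabla G$. For a neutral $\eta\in L^2$ with compact support, Green's formula gives $\langle F,U^\eta\rangle=\int F\eta\,dx$.

Let $\calH_J$ be the closure of $\{U^\eta:\eta\in L^2(J)\text{ neutral}\}$, and let $P_J$ be the orthogonal projection onto it. The complement $\calH_J^\perp$ consists of the functions whose trace on $J$ is constant. Hence $P_JF$ is the unique function of least Dirichlet integral with the same trace on $J$ as $F$. Define $\calH_T$ and $P_T$ in the same way. The hypothesis implies
\begin{equation}\label{contr}
\|P_JP_TF\|\le\theta^2\|F\|,\qquad F\in\calH_J .
\end{equation}

Let $\psi^*$ be a harmonic conjugate of $\psi$ in $\Cp$. Since $\psi(\bar z)=\psi(z)$, the function $\psi^*$ is constant on each arc of $(\R\cup\{\infty\})\setminus(J\cup T)$. By Hopf's lemma it decreases strictly along $J$ and increases strictly along $T$, in both cases by $\pi$ in total. By the argument principle, with a suitable additive constant, $\psi+i\psi^*$ maps $\Cp$ conformally onto a domain
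\[
\Omega=\{(p,q):0<p<H,\ 0<q<\pi\}\setminus\{\text{finitely many horizontal slits}\},
\]
compare \cite[Chapter 4]{Ahl}. The slits issue from the side $p=H$ and do not reach the side $p=0$. The side $p=0$ corresponds to $J$, and the side $p=H$ to $T$.

We identify $\calH$ with $W^{1,2}(\Omega)$ modulo constants. As the slits are horizontal, $p\mapsto F(p,\cdot)$ belongs to $W^{1,2}((0,H);L^2(0,\pi))$. Put
\[
\hat F(p)=\int_0^\pi F(p,q)\cos q\,dq .
\]

\begin{Claim}\label{mono}
If $F\in\calH_J$ and $F(0,\cdot)$ is non-increasing, then $F(H,\cdot)$ is non-increasing and $\hat F(H)\cosh H\ge\hat F(0)$. The same holds for $F\in\calH_T$ with the two sides interchanged.
\end{Claim}

Assume the claim, and let $F_0=P_J(\cos q)$ and $F_N=(P_JP_T)^NF_0$. The functional $F\mapsto\hat F(0)$ is bounded on $\calH$ by the trace and Poincar\'e inequalities. So Claim \ref{mono} and \eqref{contr} give
\[
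\frac\pi2(\cosh H)^{-2N}\le\hat F_N(0)\le C\theta^{2N}.
\]
Letting $N\to\infty$ proves the theorem.
\end{proof}

\begin{proof}[Proof of Claim \ref{mono}]
Let $\Pi$ be the metric projection of $L^2(0,\pi)$ onto the closed convex cone of non-increasing functions. It is $1$-Lipschitz, and $\Pi\varphi$ is the derivative of the least concave majorant of the primitive of $\varphi$, see for example \cite[Section 3]{NS}. Consider an open interval on which $\varphi$ is absolutely continuous. There $\Pi\varphi=\varphi$ at the points where the majorant touches the primitive, and $\Pi\varphi$ is locally constant elsewhere. Hence $|\Pi\varphi(q)-\Pi\varphi(q')|\le\int_q^{q'}|\varphi'|$ for $q<q'$ in that interval.

Set $\tilde F(p,\cdot)=\Pi F(p,\cdot)$. The Lipschitz property gives $\int_\Omega\tilde F_p^2\le\int_\Omega F_p^2$. The preceding inequality, applied between consecutive slits, gives $|\tilde F_q|\le|F_q|$ in $\Omega$. Moreover $\tilde F(0,\cdot)=F(0,\cdot)$. Since $F$ is the unique minimizer of the Dirichlet integral with this trace, $\tilde F=F$. Thus $F(p,\cdot)$ is non-increasing for all $p\in[0,H]$.

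In particular, the jumps of $F(p,\cdot)$ across the slits are downward. Integration by parts therefore gives, for almost every $p$,
\[
\hat F(p)\ge-\int_0^\pi F_q(p,q)\sin q\,dq .
\]
The function $\sinh p\cos q$ vanishes on the side $p=0$, so it is orthogonal to $F$. Consequently
\begin{align*}
0&=\int_\Omega(F_p\cosh p\cos q-F_q\sinh p\sin q)\\
&\le\int_0^H(\hat F_p\cosh p+\hat F\sinh p)\,dp=\hat F(H)\cosh H-\hat F(0).
\end{align*}
For $F\in\calH_T$ the argument is the same, with the test function $\sinh(H-p)\cos q$.
\end{proof}

\subsection{Structure of a local minimizer}
From now on $(\nu_1,\nu_2)$ is a local minimizer, $S_i$ is the support of $\nu_i$, and $S=S_1\cup S_2$. Let
\[
\mu=\frac{\nu_1+\nu_2}2,\qquad\lambda=\frac{\nu_1-\nu_2}2,\qquad t=\tanh\ell=\sqrt{\frac{\beta-\alpha}{\beta+\alpha}} .
\]
In these variables,
\begin{equation}\label{split}
\KK(\nu_1,\nu_2)=(\alpha+\beta)\bigl(E(\mu)+\tfrac12m_2(\mu)\bigr)-(\beta-\alpha)E(\lambda).
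\end{equation}
Define
\[
A=z-2G_\mu-2tG_\lambda,\qquad B=z-2G_\mu+2tG_\lambda .
\]

\begin{Lemma}\label{factor}
The functions $A$ and $B$ map $\Cp$ into itself, and
\begin{equation}\label{AB}
A(z)B(z)=z^2-4 .
\end{equation}
Moreover $(1-t)\mu\le\sigma$ and $m_1(\mu)=0$.
\end{Lemma}

\begin{proof}
Push both measures forward by $x\mapsto x+\eps\xi(x)$, with $\xi$ bounded and Lipschitz. The derivative of \eqref{split} at $\eps=0$ vanishes, so
\[
\iint\frac{\xi(x)-\xi(s)}{x-s}\,(\mu\otimes\mu-t^2\lambda\otimes\lambda)(dx,ds)=\int x\xi(x)\,\mu(dx).
\]
Taking the real and imaginary parts of $\xi(x)=1/(z-x)$, we get
\begin{equation}\label{loop}
G_\mu^2-t^2G_\lambda^2=zG_\mu-1,
\end{equation}
which is \eqref{AB}.

Since $\mu\pm t\lambda\ge(1-t)\mu$, both $\im A$ and $\im B$ are at least $-2(1-t)\im G_\mu>0$ in $\Cp$. Any $A,B\in\Cp$ satisfy $\im A\,\im B\le(\im\sqrt{AB})^2$, because $\sin p\sin q\le\sin^2\frac{p+q}2$. Hence
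\[
-2(1-t)\im G_\mu\le\im\sqrt{z^2-4}.
\]
Stieltjes inversion gives $(1-t)\mu\le\sigma$. Finally, the left side of \eqref{loop} is $O(z^{-2})$ at infinity, so $m_1(\mu)=0$.
\end{proof}

Thus $S\subset[-2,2]$, the densities are bounded, and the potentials are continuous. Compare $\nu_i$ with $(1-\eps)\nu_i+\eps\nu$, where $\nu$ is uniform on an arbitrary interval. This gives constants $c_1,c_2$ such that the functions
\[
\phi_1=U^{\mu-t^2\lambda}+\tfrac14\re z^2-c_1,\qquad \phi_2=U^{\mu+t^2\lambda}+\tfrac14\re z^2-c_2
\]
satisfy
\begin{equation}\label{EL}
\phi_i\ge0\text{ on }\R,\qquad\phi_i=0\text{ on }S_i .
\end{equation}
Put $u=(\phi_2-\phi_1)/(2t^2)$. This function differs from $U^\lambda$ by a constant, and is continuous on $\Ch$.

Next let $\eta_i=\varphi_i\nu_i$ be neutral, with $\varphi_i$ bounded. By \eqref{EL}, the energy of $(\nu_1+\eps_1\eta_1,\nu_2+\eps_2\eta_2)$ has no linear term in $(\eps_1,\eps_2)$. Its quadratic term must be non-negative, which means that
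\begin{equation}\label{stable}
|E(\eta_1,\eta_2)|\le\frac1{\cosh2\ell}\sqrt{E(\eta_1)E(\eta_2)} .
\end{equation}
In particular $\nu_1\ne\nu_2$, since otherwise we could take $\eta_1=\eta_2\neq0$.

\begin{Lemma}\label{intervals}
We have $u>0$ on $S_1$ and $u<0$ on $S_2$. The set $S$ is a finite union of disjoint intervals of positive length, which belong alternately to $S_1$ and $S_2$.
\end{Lemma}

\begin{proof}
Let $V=U^\mu-U^\sigma+\mathrm{const}$, with the constant chosen so that $V=(\phi_1+\phi_2)/2$ on $[-2,2]$. Both $V$ and $u$ are continuous on $\Ch$ and harmonic off $[-2,2]$. By \eqref{EL} and the maximum principle, $V\ge t^2|u|$ everywhere. Since $\lambda\ne0$, the function $V$ does not vanish identically on $\R$.

Suppose that $V(x_0)=0$ for some $x_0\in[-2,2]$. By Poisson's formula,
\[
\gamma:=\lim_{y\downarrow0}\frac{V(x_0+iy)}y=\frac1\pi\int_\R\frac{V(x)}{(x-x_0)^2}\,dx>0 .
\]
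Since $V_y=\im G_\mu-\im G_\sigma\le-\im G_\sigma$, we have $\gamma\le\pi\sigma(x_0)$. Thus $V(x)/(x-x_0)^2$ and $u(x)/(x-x_0)^2$ are integrable. Apply dominated convergence in the differentiated Poisson formula. At $z=x_0+iy$, as $y\downarrow0$, we get
\[
V_x\to0,\qquad V_y\to\gamma,\qquad u_x\to0,\qquad u_y\to\gamma'
\]
for some real $\gamma'$. This means that $z-2G_\mu\to2i(\pi\sigma(x_0)-\gamma)$ and $G_\lambda\to i\gamma'$. Now \eqref{AB} gives
\[
(\pi\sigma(x_0)-\gamma)^2=(\pi\sigma(x_0))^2+t^2\gamma'^2,
\]
which contradicts $0<\gamma\le\pi\sigma(x_0)$.

So $V>0$ on $[-2,2]$. As $t^2u=V$ on $S_1$ and $t^2u=-V$ on $S_2$, the first assertion follows, and $S_1,S_2$ are a positive distance apart.

The measures $\mu\pm t^2\lambda$ are positive, so each $\phi_i$ is strictly convex on every component of $\R\setminus S$. By \eqref{EL}, a bounded component cannot have both endpoints in the same $S_i$. Its length is therefore at least the distance between $S_1$ and $S_2$, and there are finitely many such components. Finally, $S$ has no isolated points because $\mu$ has no atoms.
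\end{proof}

Let $J_j=[a_j,b_j]$, $1\le j\le r$, be these intervals from left to right. Define the \emph{type} $\tau_j$ to be $1$ if $J_j\subset S_1$ and $-1$ if $J_j\subset S_2$. Using principal logarithms in $\Cp$, let
\[
L=h+iv=\tfrac12(\log B-\log A).
\]
By \eqref{AB}, $A=\sqrt{z^2-4}\,e^{-L}$ and $B=\sqrt{z^2-4}\,e^{L}$. Hence
\begin{gather}
z-2G_\mu=\sqrt{z^2-4}\,\cosh L,\qquad 2tG_\lambda=\sqrt{z^2-4}\,\sinh L,\label{GL}\\
\phi_2'=\frac{\sqrt{z^2-4}\,\cosh(L-\ell)}{2\cosh\ell}.\label{phiL}
\end{gather}
The function $h=\frac12\log|B/A|$ extends harmonically to $\Ch\setminus(S\cup\{\pm2\})$.

\begin{Lemma}\label{boundary}
The function $L$ extends continuously to $\R$, except at those of the points $\pm2$ which are not in $S$. It is analytic across the interior of $S$, and analytic in $\sqrt{z-x_0}$ at each endpoint $x_0$ of $S$. Its boundary values satisfy
\[
h=-\tau_j\ell\ \text{ on }J_j,\qquad v=0\ \text{ for }|x|>2,
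\]
and on $(-2,2)\setminus S$ we have $G_\lambda\ne0$ and $v=-\frac\pi2\sgn G_\lambda$. In particular, $v=-\tau_j\pi/2$ between $J_j$ and $J_{j+1}$.
\end{Lemma}

\begin{proof}
Let $J_j\subset S_1$. The other case follows by interchanging the families, which interchanges $A$ and $B$. Put
\begin{align*}
X&=(1+t)B+(1-t)A=4\phi_1',\\
Y&=(1+t)B-(1-t)A=2t(z-2G_{\nu_2}).
\end{align*}
The function $Y$ is analytic near $J_j$ and real on it. Since $\phi_1=0$ on $J_j$, Schwarz reflection shows that $X$ continues analytically across the interior of $J_j$ and is purely imaginary there. Hence $|X+Y|=|X-Y|$ there, that is,
\[
|B/A|=\frac{1-t}{1+t}=e^{-2\ell}.
\]
The function $X^2=Y^2+4(1-t^2)(z^2-4)$ is analytic near an endpoint $x_0$, so $B/A$ is meromorphic in $\sqrt{z-x_0}$. As its modulus is constant on $J_j$, it has neither a zero nor a pole at $x_0$.

On $\R\setminus S$ the functions $A$ and $B$ are real and analytic. By \eqref{AB} they have the same sign for $|x|>2$ and opposite signs for $|x|<2$. Since $B-A=4tG_\lambda$, this gives the values of $v$. Between $J_j$ and $J_{j+1}$ the derivative $u'=-G_\lambda$ does not vanish, so by Lemma \ref{intervals} its sign is $-\tau_j$.
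\end{proof}

\begin{Definition}
The interval $J_j$ is \emph{regular} if $v(a_j)=\tau_j\pi/2$ and $v(b_j)=-\tau_j\pi/2$.
\end{Definition}

By Lemma \ref{boundary}, only $J_1$ and $J_r$ can be irregular. The interval $J_r$ is irregular exactly when $b_r=2$ or $v(b_r)=v(a_r)$, and similarly for $J_1$.

\begin{Lemma}\label{SC}
Let $R=\prod_{j=1}^r(z-a_j)(z-b_j)$, with $\sqrt R\sim z^r$. Then
\begin{equation}\label{Lprime}
L'(z)=\frac{Q(z)}{(z^2-4)\sqrt{R(z)}},
\end{equation}
where $Q\not\equiv0$ is a polynomial of degree at most $r-2$. Each irregular interval contains a zero of $Q$. In particular, at least two intervals are regular.
\end{Lemma}

\begin{proof}
The function $L'=\frac12(B'/B-A'/A)$ is analytic off $S$, except for simple poles at the points of $\{\pm2\}\setminus S$. Its boundary values on $S$ are purely imaginary, so it changes sign across $S$, as does $\sqrt R$. At an endpoint $x_0$ it is $O(|z-x_0|^{-1/2})$. Hence $Q=(z^2-4)\sqrt R\,L'$ is entire, and it vanishes at the points of $\{\pm2\}\cap S$.

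The charge $\lambda$ is neutral and non-zero. So by \eqref{GL}, $L\not\equiv0$ and $L=O(z^{-3})$ at infinity. This gives the degree bound. If $v(a_j)=v(b_j)$, then $Q$ has a zero inside $J_j$ by Rolle's theorem.
\end{proof}

\subsection{The second variation}
If $2\notin S$, then exactly one of $A,B$ vanishes at $2$, and
\[
h(z)=\frac{\tau_+}2\log\frac1{|z-2|}+O(1)\quad\text{near }2,\qquad\tau_+\in\{1,-1\}.
\]
If $2\in S$, set $\tau_+=0$. Define $\tau_-$ in the same way at $-2$.

When $\tau_+\neq0$, it is the type of the last regular interval. Indeed, suppose that this type is $1$. Then $v=-\pi/2$ on $(b_r,2)$, whether or not $J_r$ is regular. So $A<0$ there, while $A>0$ on $(2,\infty)$, and $A(2)=0$. The other type is symmetric. In the same way, when $\tau_-\ne0$ it is the type of the first regular interval.

\begin{Lemma}\label{two}
Exactly two intervals are regular.
\end{Lemma}

\begin{proof}
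By Lemma \ref{boundary} and \eqref{GL}, the density of $\nu_i$ is real analytic in the interior of $S_i$, so it is positive almost everywhere on $S_i$. By approximation, \eqref{stable} holds for all neutral $\eta_i\in L^2(S_i)$.

Let $J$ be a regular interval of type $\tau$, let $T$ be the support of the other family, and take $\psi$ and $H$ from \eqref{psi}. Theorem \ref{T3} gives
\[
H\ge2\ell .
\]
Let $g_\pm$ be the Green function of $\Ch\setminus S$ with pole at $\pm2$, and let $g=\tau_+g_++\tau_-g_-$, omitting terms with zero coefficient. The function
\[
D=\frac{2\ell}H\psi-\ell-\tau\Bigl(h-\frac g2\Bigr)
\]
is continuous on $\Ch$ and harmonic off $S$. It vanishes on $J\cup T$ and is positive on the rest of $S$. Hence $D\ge0$, and $D_y\ge0$ on $J$. Since $h_y=-v_x$ and $J$ is regular, $\tau\int_Jh_y\,dx=\pi$. Therefore
\[
\frac\tau2\int_Jg_y\,dx=\int_JD_y\,dx+\pi\Bigl(1-\frac{2\ell}H\Bigr).
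\]
We conclude that
\begin{equation}\label{flux}
\tau\int_Jg_y\,dx\ge0 .
\end{equation}
By Hopf's lemma the inequality is strict unless $J$ is the only interval of its type.

Suppose that there are at least three regular intervals. They are consecutive, so both types occur and \eqref{flux} is strict for at least one of them. If $\tau_+\tau_-\ge0$, then either $g\equiv0$, or $g_y$ has one strict sign throughout the interior of $S$. Both possibilities are excluded.

If $\tau_+\tau_-<0$, the first and last regular intervals have different types. So there are at least four regular intervals, and \eqref{flux} is strict for all of them. The integrals of $(g_+-g_-)_y$ over them then have the signs $-,+,-,+,\dots$ from left to right. In particular there are interior points $x<x'$ of $S$ such that $g_+>g_-$ just above $x$, and $g_+<g_-$ just above $x'$.

By the maximum principle, every component of $\{g_+>g_-\}$ in $\Ch\setminus S$ contains $2$, and every component of $\{g_+<g_-\}$ contains $-2$. Both sets are symmetric under conjugation. So there are disjoint paths in the closed upper half of the sphere from $x$ to $2$ and from $x'$ to $-2$. This is impossible, because $-2<x<x'<2$.
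\end{proof}

\subsection{Subordination}
Let $\Gamma$ be the broken line with successive vertices
\[
-\infty-\tfrac{i\pi}2,\quad \ell-\tfrac{i\pi}2,\quad \ell+\tfrac{i\pi}2,\quad-\ell+\tfrac{i\pi}2,\quad-\ell-\tfrac{i\pi}2,\quad+\infty-\tfrac{i\pi}2 .
\]
Along $\Gamma$ a continuous branch of the argument increases strictly from $-3\pi$ to $0$. With this branch, $\Gamma^{1/3}$ is a simple curve in the lower half-plane, symmetric about the imaginary axis. Let $\calD$ be the domain between $\Gamma^{1/3}$ and the real axis.

Let $\Lambda_*$ be the conformal map of $\Cp$ onto $\calD$ which sends $-2$ and $2$ to the left and right ends of $\calD$, and $\infty$ to $0$. Put $L_*=\Lambda_*^3$. By uniqueness of the conformal map,
\begin{equation}\label{sym}
L_*(-\bar z)=-\overline{L_*(z)}.
\end{equation}
On $(-2,2)$ the function $L_*$ traces $\Gamma$. On $(2,\infty)$ it decreases from $+\infty$ to $0$.

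\begin{proof}[Proof of Theorem \ref{T1}]
By Lemma \ref{two} there are $r-2$ irregular intervals, so $r\le4$. By Lemma \ref{SC}, $Q$ has degree exactly $r-2$, with one simple zero in each irregular interval and no other zeros. Thus $L\sim cz^{-3}$ at infinity, with $c\ne0$. Also, $L$ moves strictly monotonically along each regular interval and along each component of $\R\setminus(S\cup\{\pm2\})$. After interchanging the families if necessary, the left regular interval lies in $S_2$ and the right one in $S_1$.

\smallskip
\emph{Step 1: $r\ne4$.}
If $b_r<2$, then $v=-\pi/2$ on $(b_r,2)$ and $h(2)=+\infty$. If $b_r=2$, then $J_r$ is irregular, so $J_r\subset S_2$ and $h(2)=\ell$. In both cases $L$ decreases to $0$ on $(2,\infty)$. By Lemma \ref{boundary} and \eqref{GL}, $G_\lambda>0$ on $(b_r,\infty)$. In the same way $G_\lambda>0$ on $(-\infty,a_1)$. Since $u'=-G_\lambda$,
\begin{equation}\label{uinf}
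u(x)<u(\infty)<u(x')\qquad\text{for }x\le a_1,\ x'\ge b_r .
\end{equation}
If $r=4$, then $a_1\in S_1$ and $b_r\in S_2$, and \eqref{uinf} contradicts Lemma \ref{intervals}.

Reflecting both measures and then interchanging them preserves our normalization. So if $r=3$ we may assume that the irregular interval is $J_3$. In either case $J_1\subset S_2$ and $J_2=S_1$ are regular.

\smallskip
\emph{Step 2: $L$ is subordinate to $L_*$.}
Let $x$ run through $\R$. If $r=2$, then $L(x)$ goes from $0$ to $-\infty$ along the real axis, traces $\Gamma$, and returns from $+\infty$ to $0$ along the real axis.

If $r=3$, the path is the same until it reaches $\ell-i\pi/2$ on the last leg of $\Gamma$. For $x\in J_3$ it moves on the vertical line $h=\ell$. If $b_3<2$, it comes back to $\ell-i\pi/2$ and continues as before. If $b_3=2$, it moves monotonically to $\ell$ and then follows the real axis to $0$.

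In every case the path avoids $0$ and its argument increases by $3\pi$. On a large semicircle the argument of $L$ decreases by $3\pi+o(1)$. Small semicircles around $\pm2$ contribute $o(1)$, since $v$ is bounded. So $L$ has no zeros in $\Cp$.

Let $\Lambda$ be the cube root of $L$ which is positive on $(2,\infty)$. Its boundary curve is $\partial\calD$, possibly with an additional arc traversed forth and back, or with the right end of $\calD$ cut off by a cross-cut. By the argument principle, $\Lambda$ omits every point which lies outside $\overline\calD$ and off this curve. As $\Lambda$ is open, $\Lambda(\Cp)\subset\calD$.

Hence $L=L_*\circ\chi$, where $\chi=\Lambda_*^{-1}\circ\Lambda$ maps $\Cp$ into itself. The map $\chi$ is continuous up to $\R$, and is real on $\R$ except possibly on $J_3$. It fixes $-2$ and $\infty$. Also $\chi(2)\ge2$, with equality if $2\notin S$.

\smallskip
\emph{Step 3: $r\ne3$.}
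Suppose that $r=3$. Since $G_\lambda>0$ near $+\infty$, we have $m_1(\lambda)\ge0$. By Lemma \ref{factor}, $m_1(\nu_1)=m_1(\lambda)\ge0$. As $J_3$ lies to the right of $S_1$, it follows that $a_3>0$.

The Nevanlinna representation of $\chi$ has the form
\[
\chi(z)=\gamma_1z+\gamma_0+\int_{J_3}\frac{\kappa(ds)}{s-z}
\]
with a measure $\kappa\ge0$. Therefore
\[
\chi(x)+\chi(-x)=2\gamma_0-\int_{J_3}\frac{2s}{x^2-s^2}\,\kappa(ds)
\]
is non-decreasing for $x>b_3$. We use this to show that
\[
\Xi(x)=\phi_2(x)-\phi_2(-x)
\]
is strictly decreasing on $(b_3,\infty)$.

For $x>2$ we have $\chi(x)\ge-\chi(-x)>2$. By \eqref{sym} and the monotonicity of $L_*$ on $(2,\infty)$, this gives $0<h(x)\le-h(-x)$. By \eqref{phiL},
\[
\Xi'(x)=\frac{\sqrt{x^2-4}}{2\cosh\ell}\bigl[\cosh(h(x)-\ell)-\cosh(h(-x)-\ell)\bigr]<0 .
\]

For $b_3<x<2$ we have $\chi(2)=2$, and so $\chi(x)\le-\chi(-x)<2$. The point $L(x)=L_*(\chi(x))$ lies on the last leg of $\Gamma$, and $L_*(-\chi(-x))$ lies at least as far along that leg. By \eqref{sym}, $v(-x)=v(x)=-\pi/2$ and $h(-x)\le-h(x)<-\ell$. In particular $-x\notin S$. By \eqref{phiL},
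\[
\Xi'(x)=\frac{\sqrt{4-x^2}}{2\cosh\ell}\bigl[\sinh(h(x)-\ell)+\sinh(h(-x)-\ell)\bigr]<0 .
\]

Since $\Xi(x)\to0$ as $x\to\infty$, we get $\Xi(b_3)>0$. But $b_3\in S_2$, so \eqref{EL} gives $\Xi(b_3)=-\phi_2(-b_3)\le0$. This is a contradiction.

\smallskip
\emph{Step 4: identification.}
We now know that $r=2$. Then $\chi$ is real on all of $\R$, hence affine, and it fixes $\pm2$. So $L=L_*$, and \eqref{GL} determines $\mu$ and $\lambda$. Thus there is at most one local minimizer, up to interchanging the families. A global minimizer exists, and interchanging its families gives a different one. Hence there are exactly two local minimizers, and both are global.

By \eqref{sym}, $J_2=[a,b]$ and $J_1=[-b,-a]$ with $0<a<b<2$, and $\nu_2$ is the mirror image of $\nu_1$. The residue of $L'$ at $2$ is $-1/2$, so $Q=-2\sqrt{R(2)}$ and $|L'|=w$ on $(-2,2)$. The intervals $[-a,a]$ and $[a,b]$ are mapped onto legs of $\Gamma$ of lengths $2\ell$ and $\pi$, which gives \eqref{ab}. On $[a,b]$ we have $h=-\ell$, $v=\pi/2-\int_a^xw$ and $\nu_1=2\mu$. The imaginary part of the first formula in \eqref{GL} now shows that $\nu_1$ has the density \eqref{rho}.

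Conversely, take any solution $0<a<b<2$ of \eqref{ab}. Define a function by \eqref{Lprime}, with $R=(z^2-a^2)(z^2-b^2)$, $Q=-2\sqrt{R(2)}$ and the value $0$ at infinity. It has the symmetry \eqref{sym}. By the residues at $\pm2$ and by \eqref{ab}, it traces $\Gamma$ on $(-2,2)$, with corners at $\pm a$ and $\pm b$. The argument of Step 2 for $r=2$ applies, and shows that this function is $L_*$. So $a$ and $b$ are unique. This proves (i) and (ii).

Finally, $\Phi=(\alpha+\beta)(\phi_1+c_1)$ on $\R$, so for (iii) we need $\phi_1>0$ off $[a,b]$. On $(-a,a)$ and on $(b,\infty)$, the function $\phi_1$ is non-negative, strictly convex, and zero at one endpoint. Hence it is positive there. By symmetry $c_1=c_2$, so $u(\infty)=0$. By \eqref{uinf} and Lemma \ref{intervals}, $u<0$ on $(-\infty,-a]$. On this half-line $\phi_1=\phi_2-2t^2u>0$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{Ahl} L. V. Ahlfors, \emph{Conformal Invariants: Topics in Geometric Function Theory}, McGraw-Hill, New York, 1973.

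\bibitem{Baer} A. Baernstein II, Integral means, univalent functions and circular symmetrization, \emph{Acta Math.} 133 (1974), 139--169.

\bibitem{BKMW} B. Beckermann, V. Kalyagin, A. C. Matos and F. Wielonsky, Equilibrium problems for vector potentials with semidefinite interaction matrices and constrained masses, \emph{Constr. Approx.} 37 (2013); arXiv:1105.3088.

\bibitem{BG} G. Ben Arous and A. Guionnet, Large deviations for Wigner's law and Voiculescu's non-commutative entropy, \emph{Probab. Theory Related Fields} 108 (1997), 517--542.

\bibitem{BGK} G. Borot, A. Guionnet and K. K. Kozlowski, Large-$N$ asymptotic expansion for mean field models with Coulomb gas interaction, \emph{Int. Math. Res. Not.} (2015); arXiv:1312.6664.

\bibitem{Bryc} W. Bryc, Large deviations of empirical measures under symmetric interaction, \emph{J. Theoret. Probab.} 16 (2003).

\bibitem{EFK} J. H. M. Evers, R. C. Fetecau and T. Kolokolnikov, Equilibria for an aggregation model with two species, \emph{SIAM J. Appl. Dyn. Syst.} 16 (2017); arXiv:1612.08074.

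\bibitem{EK} B. Eynard and C. Kristjansen, More on the exact solution of the $O(n)$ model on a random lattice and an investigation of the case $|n|>2$, \emph{Nuclear Phys. B} 466 (1996); arXiv:hep-th/9512052.

\bibitem{GRG} R. de Gail, N. Regnault and M. O. Goerbig, Plasma picture of the fractional quantum Hall effect with internal $SU(K)$ symmetries, \emph{Phys. Rev. B} 77 (2008); arXiv:0710.5905.

\bibitem{HK} A. Hardy and A. B. J. Kuijlaars, Weakly admissible vector equilibrium problems, \emph{J. Approx. Theory} 164 (2012); arXiv:1110.6800.

\bibitem{Joh} K. Johansson, On fluctuations of eigenvalues of random Hermitian matrices, \emph{Duke Math. J.} 91 (1998), 151--204.

\bibitem{NS} L. Natile and G. Savar\'e, A Wasserstein approach to the one-dimensional sticky particle system, \emph{SIAM J. Math. Anal.} 41 (2009), 1340--1365.

\bibitem{PW} Y. Peres and P. Winkler, Can extra updates delay mixing?, \emph{Comm. Math. Phys.} 323 (2013), 1007--1016.

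\end{thebibliography}

\end{document}
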